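\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\newcommand{\Jl}{J^{\inf}}
\newcommand{\Ju}{J^{\sup}}
\newcommand{\NN}{\mathcal N}
\newcommand{\RR}{\mathcal R}

\title{Spanning the bounds on inequality with finitely many imputations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interval data identify an inequality index only up to bounds, while data producers usually release a few imputed data sets. We ask how much of the interval between the sharp bounds such a release can span when it is chosen before the index. We consider bounded nonnegative intervals whose lower endpoints have positive mean, and we allow the weight of a record to be split between values. Our class of indices contains the Gini coefficient, top shares, the Atkinson and Theil indices, and the coefficient of variation. The answer has a threshold at one half. For any such data, of any size, $O(\delta^{-10})$ imputations span a fraction $1/2-\delta$ for all indices in the class at once. Above one half, the worst-case number is exponential in the nesting depth $d$, the length of the longest sequence of strictly nested intervals. Spanning $1-\delta$ takes between $(6\delta)^{-d}$ and $(9/\delta)^d$ imputations in the worst case. We also describe exactly the completions that are needed to bound all Schur-convex functionals. They form a path and a $d$-dimensional union of cubes.

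\begin{description}
\item[Keywords:] Inequality indices, Interval-valued data, Partial identification, Multiple imputation, Convex order, Unfolding brackets.
\end{description}
\end{abstract}

\section{Introduction}

Income and wealth are often recorded as intervals. A table gives the number of families in each bracket, or a respondent declines to state a bank balance but agrees that it exceeds some threshold. There are two established ways to measure inequality from such data. In multiple imputation, the data producer releases several completed data sets, and each user applies ordinary software to them \citep{Rubin1987,Rubin1996}. In partial identification, the user reports the smallest and largest values of the index that the intervals allow. The first approach serves many users with one release, but it relies on a model for the missing values \citep{Manski2022}. The second needs no such model, but it poses a new optimization problem for each index.

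\citet{BGK}, henceforth BGK, compare the two approaches on savings data from the English Longitudinal Study of Ageing (ELSA). Their sharp bounds on the Gini coefficient are $0.7144$ and $0.7918$. Four standard imputation methods give values between $0.7339$ and $0.7568$, and so span about $30$ percent of the sharp interval. Is this a weakness of those four methods, or of imputation itself? For one given index, two well-chosen imputations reproduce both bounds. The producer, however, does not know which index will be used, and the candidates form an infinite-dimensional class.

This paper determines what a release chosen before the index can achieve. We say that a release \emph{spans} a fraction $\rho$ if, for every index in the class, the range of its values across the imputations is at least $\rho$ times the distance between its sharp bounds. The class consists of what we call regular indices. It includes the Gini coefficient, top shares, and the Atkinson and Theil indices. Throughout, intervals are bounded and nonnegative, their lower endpoints have positive mean, and there are no auxiliary restrictions. The weight of a record may be split between values, both in the imputations and in the definition of the bounds.

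We make three contributions.

First, we find all the completions that are needed to bound Schur-convex functionals. Lower bounds require a one-parameter family. Upper bounds require a union of cubes whose dimension is the \emph{nesting depth} $d$, the length of the longest sequence of nondegenerate intervals each strictly inside the next. No distribution can be dropped from either family. For a regular index, the upper bound is a concave maximization in $d$ variables. This addresses BGK's closing question about computation for further Schur-convex indices.

Second, and this is the main result, the number of imputations has a threshold at one half. Every fraction below one half can be spanned by a number of imputations that does not depend on the data. For every fixed fraction strictly between one half and one, the worst-case number is exponential in $d$. To span $1-\delta$, it lies between $(6\delta)^{-d}$ and $(9/\delta)^d$. The order $\delta^{-d}$ is also necessary on each individual data set with positive lower endpoints.

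Third, we turn the range into guaranteed bounds. From a bounded number of imputations, a simple combining rule gives an interval that contains the sharp interval of every regular index and is at most $2+\varepsilon$ times as long. On data of unrestricted depth, no deterministic procedure with a bounded number of evaluations of the index improves on the factor two, even if it chooses them adaptively.

Depth is limited by the questionnaire. It is one for common brackets and two for the single savings question analyzed by BGK, but it can be large for sums of separately reported components.

Section~\ref{sec:setup} sets out the definitions, and Section~\ref{sec:extremal} describes the extremal completions. Section~\ref{sec:number} counts imputations, and Section~\ref{sec:combine} treats combining rules and random imputation. Applications and a conclusion follow. The proofs are in the Appendix.

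\paragraph{Related literature.}
Extremal distributions for common brackets go back to \citet{Gastwirth1972} and \citet{Cowell1991}. \citet{Stoye2010} bounds spread parameters through ``compressed'' and ``dispersed'' distributions indexed by the mean. Our lower family, and our upper family when $d=1$, are of this known type. For overlapping intervals, BGK show that a Schur-convex index has a maximizer with all but at most one record at interval boundaries. For the Gini they obtain the lower family and a threshold rule for the maximizer, which leaves open the endpoint chosen by each interval containing the threshold.

Nesting is a recognized obstacle in interval computation. Maximizing the variance without splitting records is NP-hard \citep{Ferson2005}. It is tractable for non-nested intervals \citep{Xiang2007} and for a fixed number of non-nested classes \citep{Nguyen2012}, and we borrow the decomposition into such classes. \citet{Chang2006} count and enumerate the nonmajorized integer vectors with a given sum in a box. These papers do not ask how well a small set of completions can serve all indices.

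The closest question appears in work on simultaneous approximation and ``portfolios'' \citep{Goel2006,Chakrabarty2019,Gupta2023}. There one seeks a few feasible vectors that nearly minimize every symmetric norm, and the general size bounds grow with the dimension. We need both extremes, we measure error against the width of the sharp interval, and our sizes are free of the number of records. Our threshold resembles the factor one half for submodular maximization in \citet{Feige2011}, where a fair coin is also the basic device. Finally, \citet{Moon2012} show that Bayesian credible sets lie asymptotically inside the identified set. Proposition~\ref{prop:random} measures how much of that set one prior can cover for all regular indices.

\section{Interval Data and Inequality Indices}\label{sec:setup}

A \emph{data set} is a finite list of distinct intervals $I_i=[L_i,U_i]\subset[0,\infty)$ with weights $\pi_i>0$ that sum to one. The weight $\pi_i$ is the share of records reporting $I_i$, and it may incorporate survey weights. Exact reports have $L_i=U_i$. Write
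\[
\Delta_i=U_i-L_i,\qquad \NN=\{i:\Delta_i>0\},\qquad
\mu_L=\sum_i\pi_iL_i,\qquad \mu_U=\sum_i\pi_iU_i .
\]
We always assume that $\NN$ is nonempty and that $\mu_L>0$.

A \emph{completion} assigns a probability distribution $\nu_i$ on $I_i$ to each $i$. We write $\nu$ both for the completion and for the resulting distribution $\sum_i\pi_i\nu_i$. Its mean is $\mu(\nu)$ and its quantile function is $Q_\nu$. This is the feasible set of BGK's population problem, evaluated at the observed intervals, and it corresponds to the continuous relaxation in their computations. Every completion that we construct gives each record at most two values. It can therefore be released as a weighted data set, as in fractional imputation \citep{Kim2004}.

\begin{definition}[Nesting depth]
The interval $I_i$ is \emph{strictly inside} $I_j$ if $L_j<L_i$ and $U_i<U_j$. The \emph{depth} $d$ of a data set is the largest number of nondegenerate intervals in a sequence in which each is strictly inside the next.
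\end{definition}

An index is a real function $J$ of compactly supported distributions on $[0,\infty)$ with positive mean. Its sharp bounds $\Jl$ and $\Ju$ are its infimum and supremum over completions. We consider only indices for which both are finite, and we write $W_J=\Ju-\Jl$. The convex order $\nu\cx\nu'$ means that $\int\varphi\,d\nu\le\int\varphi\,d\nu'$ for all convex $\varphi:\mathbb R\to\mathbb R$. An index is \emph{Schur-convex} if it is nondecreasing in this order.

\begin{definition}[Regular index]
A Schur-convex index $J$ is \emph{regular} if $D(\nu)=\mu(\nu)J(\nu)$ has the following two properties for all $\lambda\in[0,1]$.
\begin{itemize}
\item[(i)] It is concave under pooling of populations: $D(\lambda\nu+(1-\lambda)\nu')\ge\lambda D(\nu)+(1-\lambda)D(\nu')$.
\item[(ii)] It is convex under averaging of outcomes: $D(\lambda Y+(1-\lambda)Y')\le\lambda D(Y)+(1-\lambda)D(Y')$, where $Y,Y'$ are jointly distributed and $D$ is applied to the laws.
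\end{itemize}
\end{definition}

\textbf{Rank-dependent indices.} These have $D(\nu)=\int_0^1w(s)Q_\nu(s)\,ds$, with $w$ nondecreasing and integrable and $\int_0^1w=0$. The Gini coefficient has $w(s)=2s-1$. The generalized Gini and Bonferroni indices are of this form, and so is every top share up to an additive constant. Each such $D$ is a positive mixture of the functionals $\int_s^1Q_\nu-(1-s)\mu(\nu)$. Regularity follows from the standard formulas, on an atomless probability space,
\begin{equation}\label{eq:tail}
\int_s^1Q_\nu=\max_{P(A)=1-s}E[Y\mathbf 1_A]=\min_{u}\Bigl\{(1-s)u+\int(y-u)_+\,d\nu\Bigr\},\qquad Y\sim\nu .
\end{equation}

\textbf{Moment-based indices.} The Atkinson indices have $D=\mu-(EY^r)^{1/r}$ for $r<1$, with the geometric mean at $r=0$. The Theil index has $D=E[Y\log Y]-\mu\log\mu$, and the coefficient of variation has $D$ equal to the standard deviation. All three are Schur-convex. For (i), the first two are a linear functional minus a convex function of a moment, and the third is the square root of the variance, which is concave in $\nu$. For (ii), power means with $r<1$ are concave in $Y$, the Theil numerator equals $\sup\{E[YZ]:Ee^Z\le1\}$, and the standard deviation is a seminorm.

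\begin{definition}[Span]
A finite set $\RR$ of completions \emph{spans} $\rho$ if $\max_\RR J-\min_\RR J\ge\rho W_J$ for every regular $J$. It has \emph{errors} $(\delta_-,\delta_+)$ if, for every regular $J$,
\[
\min_\RR J\le\Jl+\delta_-W_J\qquad\text{and}\qquad\max_\RR J\ge\Ju-\delta_+W_J .
\]
\end{definition}

A set with errors $(\delta_-,\delta_+)$ spans $1-\delta_--\delta_+$. The set may depend on the data but not on the index. Since errors are relative to $W_J$, the requirement does not weaken when the bounds are narrow.

\section{Extremal Completions}\label{sec:extremal}

Fix a number $u$ and place each record at the point of its interval nearest to $u$. We call the result a \emph{compression}. All the assigned values are continuous and nondecreasing in $u$. Hence there is exactly one compression with each mean $x\in[\mu_L,\mu_U]$, and we denote it by $C(x)$.

For $p\in[0,1]^\NN$, let $\nu_p$ place a fraction $p_i$ of the weight of $I_i$ at $U_i$ and the rest at $L_i$. Its mean is $\mu_L+e(p)$, where $e(p)=\sum_{i\in\NN}\pi_i\Delta_ip_i$ is the \emph{excess} of $p$. Write $I_i\le I_j$ if $L_i\le L_j$ and $U_i\le U_j$, and $I_i<I_j$ if also $I_i\ne I_j$. Two intervals are incomparable exactly when one is strictly inside the other. We call $p$, and also $\nu_p$, a \emph{staircase} if, for all $i,j\in\NN$,
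\[
I_i<I_j\quad\Longrightarrow\quad p_i=0\ \text{ or }\ p_j=1 .
\]

Staircases can be described with $d$ parameters. Following \citet{Mirsky1971}, label each $i\in\NN$ by the length of the longest strictly nested sequence in $\NN$ whose outermost member is $I_i$. Intervals with the same label are comparable, so the labels divide $\NN$ into $d$ totally ordered \emph{chains}. Let $T_c$ be the sum of $\pi_i\Delta_i$ over chain $c$. For $t\in\prod_c[0,T_c]$, define the completion $S(t)$ as follows. Start from $p=0$. In chain $c$, raise the coordinates $p_i$ to one in turn, beginning with the highest interval, and stop when the excess in that chain equals $t_c$. Every staircase equals some $S(t)$, and $S(t)$ needs to split at most $d$ records.

\begin{theorem}\label{thm:structure}
Consider a data set of depth $d$.
\begin{itemize}
\item[(a)] For every completion $\nu$ there is a staircase $p$ with $C(\mu(\nu))\cx\nu\cx\nu_p$. Consequently, for every Schur-convex $J$,
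\[
\Jl=\inf_xJ(C(x)),\qquad \Ju=\sup_{p\ \mathrm{staircase}}J(\nu_p)=\sup_tJ(S(t)).
\]
\item[(b)] Among the distributions of completions, each compression is the unique minimizer of some continuous Schur-convex functional, and each staircase is the unique maximizer of one.
\item[(c)] The staircases form a union of faces of $[0,1]^\NN$. The largest of these faces has dimension $d$, and on each face distinct vectors give distinct distributions.
\end{itemize}
\end{theorem}

Part (a) applies to indices such as the Hoover index or the Palma ratio without any appeal to regularity. Part (b) shows that the two families cannot be reduced. The functionals used there need not be scale invariant. Theorem~\ref{thm:depth}(c) below shows that rank-dependent indices already require $d$ dimensions when lower endpoints are positive.

For regular indices, the change of variables of \citet{Charnes1962} makes both reduced problems convex. Write $|z|=\sum_cz_c$. The map $t\mapsto z=t/(\mu_L+|t|)$ is a bijection from $\prod_c[0,T_c]$ onto the $d$-dimensional polytope
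\[
Z=\{z\in\mathbb R_+^d:\ \mu_Lz_c\le T_c(1-|z|)\text{ for all }c\},
\]
with inverse $t(z)=\mu_Lz/(1-|z|)$.

\begin{prop}\label{prop:convex}
If $J$ is regular, then $v\mapsto J(C(1/v))$ is convex on $[1/\mu_U,1/\mu_L]$, and $z\mapsto J(S(t(z)))$ is concave on $Z$.
\end{prop}

\section{The Number of Imputations}\label{sec:number}

\subsection{Arbitrary intervals}

Depth can be as large as the number of records. Theorem~\ref{thm:structure} might therefore suggest that no release of bounded size is useful on all data sets. In fact, a bounded release can recover almost half of every sharp interval.

\begin{theorem}\label{thm:half}
Let $\delta\in(0,1/2)$.
\begin{itemize}
\item[(a)] For every data set and every $m\ge2$, there is a set of at most $m$ completions that spans
\[
\max\Bigl\{\frac15,\ \frac{\mu_L}{\mu_L+\mu_U}\Bigr\}-\frac1m .
\]
\item[(b)] For every data set, there is a set of at most $C_0\delta^{-10}$ completions with errors $(\delta/4,\ 1/2+3\delta/4)$, where $C_0$ is an absolute constant. This set spans $1/2-\delta$.
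\item[(c)] For every $d$, there is a data set of depth $d$ on which any set that spans $1/2+\delta$ has at least $\exp(\delta^2d)$ members. This holds even if only rank-dependent indices must be spanned.
\end{itemize}
\end{theorem}

The constructions in (a) and (b) are explicit. A grid of compressions handles the lower bounds. For the upper bounds, the starting point is the completion that divides every record equally between its two endpoints. Whatever the maximizing endpoint assignment may be, this completion is an equal mixture of that assignment and its opposite. Concavity under pooling then recovers half of the gain in the numerator of the index.

The difficulty is the denominator. A wide top bracket can make the mean of this completion arbitrarily larger than the mean of the maximizer. We therefore divide only selected records. The proof groups the intervals by relative width and shows that a short list of selections works for all indices. We have not tried to optimize the exponent in (b).

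\subsection{Intervals of bounded depth}

Beyond one half, the depth determines the order of the answer.

\begin{theorem}\label{thm:depth}
Let $d\ge1$ and $\delta\in(0,1)$.
\begin{itemize}
\item[(a)] Every data set of depth $d$ has a set of at most $(9/\delta)^d$ completions with errors $(\delta/3,\ 2\delta/3)$. This set spans $1-\delta$, and each of its members splits at most $d$ records.
\item[(b)] There is a data set of depth $d$ on which any set that spans $1-\delta$ has at least $(6\delta)^{-d}$ members.
\item[(c)] Fix any data set of depth $d$ that contains $d$ strictly nested nondegenerate intervals with positive lower endpoints. There is a constant $c>0$, depending only on the data, such that any set that spans $1-\delta$ has at least $c\,\delta^{-d}$ members.
\end{itemize}
Parts (b) and (c) hold even if only rank-dependent indices must be spanned.
\end{theorem}

Parts (a) and (b) agree up to an absolute factor in $\delta$, uniformly in $d$. The data sets used for (b) and for Theorem~\ref{thm:half}(c) have geometrically decreasing weights, so as unweighted samples they would be exponentially large in $d$. Part (c) needs no special weights. On any fixed data set that satisfies its condition, the best $m$ imputations miss a fraction of exact order $m^{-1/d}$.

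\section{Combining Rules and Random Imputation}\label{sec:combine}

The range across completions always lies inside the sharp interval. A user who wants an interval that contains the sharp one must enlarge the range.

\begin{theorem}\label{thm:combine}
\leavevmode
\begin{itemize}
\item[(a)] Let $\RR$ have errors $(\delta_-,\delta_+)$, with $\rho=1-\delta_--\delta_+>0$. For a regular $J$, put $a=\min_\RR J$ and $b=\max_\RR J$. Then
\begin{equation}\label{eq:rule}
\Bigl[a-\frac{\delta_-}{\rho}(b-a),\ \ b+\frac{\delta_+}{\rho}(b-a)\Bigr]
\end{equation}
contains $[\Jl,\Ju]$ and has length at most $W_J/\rho$.
\item[(b)] For all $m<d$ and $\varepsilon>0$, there is a data set of depth $d$ with the following property. Consider a deterministic procedure that knows the data and learns about the index only from its values at $m$ distributions. These may be chosen adaptively and need not be completions. Suppose that, for every rank-dependent $J$, it returns an interval containing $[\Jl,\Ju]$. Then for some rank-dependent $J$ with $W_J>0$, the interval has length at least $(2-2m/d-\varepsilon)W_J$.
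\end{itemize}
\end{theorem}

With the release in Theorem~\ref{thm:half}(b), the ratio in (a) can be brought arbitrarily close to two. Part (b) shows that the threshold at one half does not come from our use of the range as a summary.

The interval \eqref{eq:rule} concerns identification uncertainty. The empirical distribution $F_n$ of the true outcomes is a completion, so \eqref{eq:rule} contains $J(F_n)$ whenever the reported intervals are correct. Suppose that $|J(F_n)-J(F)|\le c_n$ with probability $1-\alpha$, where $F$ is the population distribution. Extending \eqref{eq:rule} by $c_n$ at each end then covers $J(F)$ with at least that probability, under any reporting mechanism.

Imputations are usually drawn at random, often from a posterior distribution. The next result covers any such scheme that does not depend on the index.

\begin{prop}\label{prop:random}
Let $d\ge1$ and $\delta\in(0,1)$.
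\begin{itemize}
\item[(a)] For a data set of depth $d$, draw $v$ uniformly from $[1/\mu_U,1/\mu_L]$ and $z$ uniformly from $Z$. For every regular $J$,
\[
P\bigl(J(C(1/v))\le\Jl+\delta W_J\bigr)\ge\delta,\qquad
P\bigl(J(S(t(z)))\ge\Ju-\delta W_J\bigr)\ge\delta^d .
\]
\item[(b)] There is a data set of depth $d$ such that, for every random completion $\nu$, each of the inequalities
\[
P\bigl(J(\nu)\ge\Ju-\delta W_J\bigr)\le(6\delta)^d,\qquad
P\bigl(J(\nu)\ge\Jl+(\tfrac12+\delta)W_J\bigr)\le e^{-\delta^2d}
\]
holds for some rank-dependent $J$ with $W_J>0$.
\end{itemize}
\end{prop}

Take as a prior the equal mixture of the two laws in (a). Its widest central $1-\alpha$ interval misses at most a fraction $\alpha$ of the sharp interval at the bottom and $\alpha^{1/d}$ at the top, for every regular index. On the data in (b) with large $d$, every prior puts almost no mass much above the middle of the sharp interval of some index.

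\section{Applications}\label{sec:applications}

\subsection{Grouped income tables}

Common non-overlapping brackets with a closed top have depth one, whether or not some records are exact. Choose means $x_1,\ldots,x_k$ whose reciprocals divide $[1/\mu_U,1/\mu_L]$ into $k+1$ equal parts, and release $C(x_j)$ and $S(x_j-\mu_L)$ for each $j$. By Lemma~\ref{lem:grid}, these $2k$ imputations span $(k-1)/(k+1)$. Thus $38$ imputations span $90$ percent of the sharp interval of every regular index, for any such table of counts.

\subsection{Household wealth surveys}

Suppose that every nondegenerate report either is one of a fixed set of non-overlapping brackets or extends to the common floor or cap. An interval strictly inside another cannot reach the floor or the cap, so it must be a bracket. Since two brackets are never nested, the depth is at most two.

The eleven intervals that BGK list for their narrow ELSA savings measure are of this kind. They form the chain
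\begin{gather*}
[0,999]<[0,4999]<[0,19999]<[0,300000]<[1001,300000]\\
<[5001,300000]<[20001,300000]<[150001,300000]
\end{gather*}
and the chain $[1001,4999]<[5001,19999]<[20001,149999]$. BGK maximize the Gini over masses at $521$ support points. By Proposition~\ref{prop:convex}, two variables suffice, and the same two serve for the Theil and Atkinson indices. Because $[5001,19999]$ is strictly inside $[1001,300000]$, Theorem~\ref{thm:depth}(c) applies. The best $m$ imputations of this variable therefore miss a fraction of exact order $m^{-1/2}$. These conclusions use only the published list of intervals.

Aggregation can change the picture. Strictly nested intervals have different widths. If each of $k$ components is reported exactly or in one of $q$ fixed intervals, their sum therefore has depth below $(q+1)^k$ at any sample size. Exponential growth in $k$ is possible. Let component $l<k$ be reported as $0$ or as $[0,2^l]$, and let the last component be exact and such that all the sums have the same midpoint. If all patterns occur, the depth is $2^{k-1}-1$. For broad wealth measures, Theorem~\ref{thm:half} gives a guarantee that is unaffected by this growth.

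\section{Conclusion}

One release can convey much of the identification uncertainty in all regular inequality indices, provided that records may be split between values. For common brackets and simple unfolding brackets, it can convey nearly all of it with a number of imputations that is linear or quadratic in the inverse error. For arbitrary intervals, a release of bounded size can guarantee any fraction below one half and no fraction above.

We have not determined whether a bounded release can span exactly one half. We have also not treated imputations that never split a record, or data with auxiliary restrictions such as known points on the Lorenz curve.

\begin{thebibliography}{99}
\small
\bibitem[Banks et~al.(2025)]{BGK} Banks, J., T. Glinnan, and T. Komarova (2025): ``Bounds on inequality with incomplete data,'' arXiv:2512.07709.
\bibitem[Chakrabarty and Swamy(2019)]{Chakrabarty2019} Chakrabarty, D., and C. Swamy (2019): ``Approximation algorithms for minimum norm and ordered optimization problems,'' \emph{Proceedings of STOC}.
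\bibitem[Chang et~al.(2006)]{Chang2006} Chang, F. H., H. B. Chen, J. Y. Guo, F. K. Hwang, and U. G. Rothblum (2006): ``One-dimensional optimal bounded-shape partitions for Schur convex sum objective functions,'' \emph{Journal of Combinatorial Optimization}, 11.
\bibitem[Charnes and Cooper(1962)]{Charnes1962} Charnes, A., and W. W. Cooper (1962): ``Programming with linear fractional functionals,'' \emph{Naval Research Logistics Quarterly}, 9.
\bibitem[Cowell(1991)]{Cowell1991} Cowell, F. A. (1991): ``Grouping bounds for inequality measures under alternative informational assumptions,'' \emph{Journal of Econometrics}, 48.
\bibitem[Feige et~al.(2011)]{Feige2011} Feige, U., V. S. Mirrokni, and J. Vondr\'ak (2011): ``Maximizing non-monotone submodular functions,'' \emph{SIAM Journal on Computing}, 40.
\bibitem[Ferson et~al.(2005)]{Ferson2005} Ferson, S., L. Ginzburg, V. Kreinovich, L. Longpr\'e, and M. Aviles (2005): ``Exact bounds on finite populations of interval data,'' \emph{Reliable Computing}, 11.
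\bibitem[Gastwirth(1972)]{Gastwirth1972} Gastwirth, J. L. (1972): ``The estimation of the Lorenz curve and Gini index,'' \emph{Review of Economics and Statistics}, 54.
\bibitem[Goel and Meyerson(2006)]{Goel2006} Goel, A., and A. Meyerson (2006): ``Simultaneous optimization via approximate majorization for concave profits or convex costs,'' \emph{Algorithmica}, 44.
\bibitem[Gupta et~al.(2023)]{Gupta2023} Gupta, S., J. Moondra, and M. Singh (2023): ``Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees,'' arXiv:2311.03230.
\bibitem[Kim and Fuller(2004)]{Kim2004} Kim, J. K., and W. Fuller (2004): ``Fractional hot deck imputation,'' \emph{Biometrika}, 91.
\bibitem[Manski(2022)]{Manski2022} Manski, C. F. (2022): ``Inference with imputed data: The allure of making stuff up,'' arXiv:2205.07388.
\bibitem[Mirsky(1971)]{Mirsky1971} Mirsky, L. (1971): ``A dual of Dilworth's decomposition theorem,'' \emph{American Mathematical Monthly}, 78.
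\bibitem[Moon and Schorfheide(2012)]{Moon2012} Moon, H. R., and F. Schorfheide (2012): ``Bayesian and frequentist inference in partially identified models,'' \emph{Econometrica}, 80.
\bibitem[Nguyen et~al.(2012)]{Nguyen2012} Nguyen, H. T., V. Kreinovich, B. Wu, and G. Xiang (2012): \emph{Computing Statistics under Interval and Fuzzy Uncertainty}, Springer.
\bibitem[Rubin(1987)]{Rubin1987} Rubin, D. B. (1987): \emph{Multiple Imputation for Nonresponse in Surveys}, Wiley.
\bibitem[Rubin(1996)]{Rubin1996} Rubin, D. B. (1996): ``Multiple imputation after 18+ years,'' \emph{Journal of the American Statistical Association}, 91.
\bibitem[Stein(1956)]{Stein1956} Stein, S. (1956): ``The symmetry function in a convex body,'' \emph{Pacific Journal of Mathematics}, 6.
\bibitem[Stoye(2010)]{Stoye2010} Stoye, J. (2010): ``Partial identification of spread parameters,'' \emph{Quantitative Economics}, 1.
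\bibitem[Xiang et~al.(2007)]{Xiang2007} Xiang, G., M. Ceberio, and V. Kreinovich (2007): ``Computing population variance and entropy under interval uncertainty: Linear-time algorithms,'' \emph{Reliable Computing}, 13.
\end{thebibliography}

\appendix

\section{Proofs of results in Section~\ref{sec:extremal}}

For convex $\varphi$ and $i\in\NN$, let $s_i(\varphi)=(\varphi(U_i)-\varphi(L_i))/\Delta_i$. The slope of a chord is nondecreasing in each endpoint, so $I_i\le I_j$ implies $s_i(\varphi)\le s_j(\varphi)$. We have
\begin{equation}\label{eq:gain}
\int\varphi\,d\nu_p=\sum_i\pi_i\varphi(L_i)+G_\varphi(p),\qquad
G_\varphi(p):=\sum_{i\in\NN}\pi_i\Delta_ip_i\,s_i(\varphi).
\end{equation}
Given a completion $\nu$, put $p_i=(\mu(\nu_i)-L_i)/\Delta_i$. A convex function lies below its chords, so $\nu\cx\nu_p$. Among vectors with a given excess in each chain, filling each chain from the top maximizes $G_\varphi$ for every convex $\varphi$. Hence
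\begin{equation}\label{eq:chain}
\nu\cx\nu_p\cx S(t),\qquad t_c=\sum_{i\text{ in chain }c}\pi_i\bigl(\mu(\nu_i)-L_i\bigr).
\end{equation}

\begin{lemma}\label{lem:tie}
Let $\mathcal A$ be a nonempty finite family of strictly nested nondegenerate intervals.
\begin{itemize}
\item[(i)] There is a function $\varphi$ such that $\varphi(y)-y^2$ is convex and $\varphi(a)=\varphi(b)$ for all $[a,b]\in\mathcal A$.
\item[(ii)] Suppose that each $I_i$ with $p_i>0$ is weakly above some member of $\mathcal A$ in the order $\le$, and each $I_i$ with $p_i<1$ is weakly below some member. Let $\varphi$ be any function as in (i), let $\psi(y)$ be any subgradient of $\varphi$ at $y$, and let $Q_p$ be the quantile function of $\nu_p$. Then every completion $\nu$ satisfies
\[
\int_0^1\psi(Q_p)\,(Q_\nu-Q_p)\le-\|Q_\nu-Q_p\|_2^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) List the members as $[a_1,b_1],\ldots,[a_k,b_k]$ from the inside out. Take
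\[
\varphi(y)=\Bigl(y-\frac{a_1+b_1}2\Bigr)^2+\sum_{j<k}\bigl[\alpha_j(a_j-y)_++\beta_j(y-b_j)_+\bigr].
\]
Choose $\alpha_j,\beta_j\ge0$ in turn so that $\varphi(a_{j+1})=\varphi(b_{j+1})$. This is possible because $a_{j+1}<a_j$ and $b_{j+1}>b_j$. Later terms vanish on $[a_{j+1},b_{j+1}]$, so they preserve the equalities already obtained.

(ii) The chord slopes of $\varphi$ vanish on $\mathcal A$. Thus $s_i(\varphi)\ge0$ when $p_i>0$, and $s_i(\varphi)\le0$ when $p_i<1$. By \eqref{eq:gain} and \eqref{eq:chain}, $\nu_p$ maximizes $\int\varphi\,d\nu$ over completions. Since $\varphi(y)-y^2$ is convex,
\[
\psi(y)(y'-y)\le\varphi(y')-\varphi(y)-(y'-y)^2 .
\]
Substitute $y=Q_p(s)$ and $y'=Q_\nu(s)$, and integrate over $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
(a) Let $u$ generate $C(\mu(\nu))$, and let $\varphi$ be convex. The two distributions have the same mean, so we may subtract a supporting line and assume that $\varphi$ is minimized at $u$. The point of $I_i$ nearest to $u$ then minimizes $\varphi$ on $I_i$. This proves $C(\mu(\nu))\cx\nu$.

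The set of $p$ with $\nu\cx\nu_p$ is compact, and it is nonempty by \eqref{eq:chain}. Choose $p$ in it to maximize $\int y^2\,d\nu_p$. Suppose that $I_i<I_j$, $p_i>0$ and $p_j<1$. Moving a small amount of excess from $i$ to $j$ weakly raises $G_\varphi$ for all convex $\varphi$. The increase is strict for $\varphi(y)=y^2$, whose chord slopes are $L_i+U_i$. This contradicts the choice of $p$, so $p$ is a staircase. The formulas for the bounds follow.

(b) The compression at $u$ is the unique minimizer of $\int(y-u)^2\,d\nu$.

Let $p$ be a staircase, and let $\mathcal A_1$ consist of the minimal intervals among those with $p_i>0$. An interval with $p_j<1$ cannot be strictly above a member of $\mathcal A_1$. It is therefore either weakly below some member or incomparable with all of them. Let $\mathcal A_2$ consist of the maximal intervals of the second kind. The members of $\mathcal A=\mathcal A_1\cup\mathcal A_2$ are pairwise incomparable, and hence strictly nested. The hypothesis of Lemma~\ref{lem:tie}(ii) holds by construction. Thus $\nu_p$ is the unique maximizer of $\nu\mapsto\int_0^1\psi(Q_p)Q_\nu$. The weight $\psi(Q_p)$ is bounded and nondecreasing, so this functional is Schur-convex and continuous in the Wasserstein distance.

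(c) If $p$ is a staircase, then so is every vector that agrees with it on the coordinates where $p_i\in\{0,1\}$. The staircases are therefore a union of faces. The free coordinates of such a face are pairwise incomparable, so there are at most $d$ of them. Their intervals have no endpoint in common, so the distribution determines these coordinates.

Conversely, let $\mathcal A$ be a strictly nested sequence of length $d$. Every other nondegenerate interval is comparable with some member, since otherwise the depth would exceed $d$. It cannot be above one member and below another. Set $p_i=1$ for the intervals strictly above a member and $p_i=0$ for those strictly below a member, and leave the coordinates in $\mathcal A$ free. If $I_i<I_j$ and $p_i>0$, then $I_j$ is strictly above a member, so $p_j=1$. This gives a $d$-dimensional face of staircases.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
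Average the values assigned to each record by $C(x)$ and $C(x')$, with weights $\lambda$ and $1-\lambda$. The result is a completion with mean $\lambda x+(1-\lambda)x'$. By Theorem~\ref{thm:structure}(a), it dominates the compression with that mean. Schur-convexity and convexity under averaging now show that $x\mapsto D(C(x))$ is convex. Its perspective $v\,D(C(1/v))=J(C(1/v))$ is convex in $v$.

The mixture $\lambda S(t)+(1-\lambda)S(t')$ is a completion, and by \eqref{eq:chain} it is dominated by $S(\lambda t+(1-\lambda)t')$. Schur-convexity and concavity under pooling show that $h(t)=D(S(t))$ is concave. Its perspective $v\,h(z/v)$ is concave in $(z,v)$. Substituting the affine function $v=(1-|z|)/\mu_L$ gives $J(S(t(z)))$.
\end{proof}

\section{Proofs of results in Sections~\ref{sec:number} and~\ref{sec:combine}}

\subsection{Constructions at bounded depth}

Let $J$ be regular and write $f(z)=J(S(t(z)))$. This function is concave, is at least $\Jl$, and has supremum $\Ju$. For every $z^*\in Z$ it follows that
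\begin{equation}\label{eq:homothet}
f\ge(1-\delta)f(z^*)+\delta\Jl\qquad\text{on }(1-\delta)z^*+\delta Z\subset Z .
\end{equation}
In the same way, with $V=[1/\mu_U,1/\mu_L]$, $g(v)=J(C(1/v))$ and $v^*\in V$,
\begin{equation}\label{eq:homothet2}
g\le(1-\delta)g(v^*)+\delta\Ju\qquad\text{on }(1-\delta)v^*+\delta V\subset V .
\end{equation}

\begin{lemma}\label{lem:grid}
\leavevmode
\begin{itemize}
\item[(i)] Let $v_1,\ldots,v_k$ divide $V$ into $k+1$ equal parts. For every regular $J$, we have $\min_jJ(C(1/v_j))\le\Jl+W_J/(k+1)$. If $d=1$, then also $\max_jJ(S(1/v_j-\mu_L))\ge\Ju-W_J/(k+1)$.
\item[(ii)] For $\delta\in(0,1)$, there is a set of at most $(4/\delta)^d$ completions $S(t)$ on which every regular $J$ has maximum at least $\Ju-\delta W_J$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Each closed subinterval of $V$ of relative length $1/(k+1)$ contains some $v_j$. Apply \eqref{eq:homothet2} and let $g(v^*)$ tend to $\Jl$. When $d=1$, the variable $z$ is an affine function of the reciprocal of the mean, and the same argument applies with \eqref{eq:homothet}.

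(ii) By \eqref{eq:homothet}, it suffices to find $(4/\delta)^d$ or fewer points that meet every set $(1-\delta)z^*+\delta Z$. We use the averaging argument of \citet{Stein1956} and a standard packing. The function $y\mapsto\operatorname{vol}(Z\cap(y-Z))$ vanishes outside $2Z$ and has integral $(\operatorname{vol}Z)^2$. So for some $x\in Z$, the symmetric convex set $K=(Z-x)\cap(x-Z)$ has volume at least $2^{-d}\operatorname{vol}Z$.

Take a maximal collection $z_1,\ldots,z_M\in Z$ such that the sets $(1-\delta)z_l+\delta x+(\delta/2)K$ are disjoint. These sets lie in $Z$, so $M\le(4/\delta)^d$. For any $z^*\in Z$, maximality gives an $l$ with $(1-\delta)(z_l-z^*)\in\delta K$. Then
\[
(1-\delta)z_l+\delta x\in(1-\delta)z^*+\delta(x+K)\subset(1-\delta)z^*+\delta Z .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}(a)]
Use Lemma~\ref{lem:grid}(i) with $k=\lceil3/\delta\rceil-1$, and Lemma~\ref{lem:grid}(ii) with $2\delta/3$ in place of $\delta$. The number of completions is at most $3/\delta+(6/\delta)^d\le(9/\delta)^d$.
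\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}(a)]
The sets in \eqref{eq:homothet} and \eqref{eq:homothet2} have probabilities $\delta^d$ and $\delta$. Let $f(z^*)\uparrow\Ju$ and $g(v^*)\downarrow\Jl$, and use continuity of probability along decreasing events.
\end{proof}

\subsection{Constructions at arbitrary depth}

The first lemma reduces a guarantee for all regular indices to a comparison of the linear functionals $G_\psi$.

\begin{lemma}\label{lem:compare}
Let $0<\lambda\le1/2$, $p\in[0,1]^\NN$ and $q\in[0,1/2]^\NN$. Suppose that $G_\psi(q)\ge\lambda G_\psi(p)$ for all nondecreasing convex $\psi$. Then every regular $J$ satisfies
\[
J(\nu_q)-\Jl\ \ge\ \lambda\,\frac{\mu_L+e(p)}{\mu_L+e(q)}\,\bigl(J(\nu_p)-\Jl\bigr).
\]
\end{lemma}

\begin{proof}
Taking $\psi(y)=y$ gives $e(q)\ge\lambda e(p)$. Also $e(q)\le(\mu_U-\mu_L)/2\le(1-\lambda)(\mu_U-\mu_L)$. Hence there is a compression $C$, generated by some $u$, such that $\lambda\nu_p+(1-\lambda)C$ has the same mean as $\nu_q$. We claim that
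\begin{equation}\label{eq:mix}
\lambda\nu_p+(1-\lambda)C\cx\nu_q .
\end{equation}
Because the means agree, it is enough to test convex functions $\varphi\ge0$ with $\varphi(u)=0$. Write $\varphi=\varphi_++\varphi_-$, where $\varphi_+(y)=\varphi(\max(y,u))$ is nondecreasing and convex, and $\varphi_-(y)=\varphi(\min(y,u))$ is nonincreasing. At the point of $I_i$ nearest to $u$, the value of $\varphi$ is $\varphi_+(L_i)+\varphi_-(U_i)$. Put $a_i=\varphi_-(L_i)-\varphi_-(U_i)\ge0$. For any vector $r\in[0,1]^\NN$ we obtain
\[
\int\varphi\,d\nu_r-\int\varphi\,dC=\sum_{i\in\NN}\pi_i(1-r_i)a_i+G_{\varphi_+}(r).
\]
We have $1-q_i\ge1/2\ge\lambda(1-p_i)$ and $G_{\varphi_+}(q)\ge\lambda G_{\varphi_+}(p)$. The right side at $r=q$ is thus at least $\lambda$ times its value at $r=p$. This proves \eqref{eq:mix}.

The functional $\tilde D(\nu)=\mu(\nu)(J(\nu)-\Jl)$ is nondecreasing in the convex order, concave under pooling, and nonnegative on completions. By \eqref{eq:mix},
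\[
\tilde D(\nu_q)\ge\lambda\tilde D(\nu_p)+(1-\lambda)\tilde D(C)\ge\lambda\tilde D(\nu_p).
\]
Divide by $\mu(\nu_q)$.
\end{proof}

To \emph{fill} a class of intervals with budget $B$, start from zero and raise its coordinates to one in decreasing order of $U_i$, breaking ties in a fixed way. Stop when the excess reaches $B$ or the class is exhausted. The next lemma shows that a larger budget compensates for any nesting within a class of similar relative widths.

\begin{lemma}\label{lem:fill}
Suppose that the ratios $\Delta_i/U_i$ in a subset of $\NN$ differ by a factor of at most $\beta\ge1$. Let $p$ vanish outside this class, and let $r$ fill the class with a budget $B\ge\beta e(p)$. Then $G_\psi(r)\ge G_\psi(p)$ for all nondecreasing convex $\psi$.
\end{lemma}

\begin{proof}
Write $s_i=s_i(\psi)\ge0$. We first show that, within the class, $U_i\ge U_j$ implies $s_i\ge s_j/\beta$. Rescale $I_j$ by $U_i/U_j$ to obtain $I'=[L',U_i]$. Then $I_j\le I'$, so the chord slope $s'$ on $I'$ is at least $s_j$. The length of $I'$ is at least $\Delta_i/\beta$. If $L_i\ge L'$, then $s_i\ge s'$. Otherwise $\Delta_is_i\ge\psi(U_i)-\psi(L')\ge\Delta_is'/\beta$. The claim holds in both cases.

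The lemma is immediate if $r\ge p$. Otherwise the class is not exhausted, and $e(r)=B$. Put $X_+=e((r-p)_+)$ and $X_-=e((p-r)_+)\le e(p)$. Then
\[
X_+=X_-+B-e(p)\ge X_-+(\beta-1)e(p)\ge\beta X_- .
\]
Let $\bar s$ be the largest $s_j$ among indices with $r_j<p_j$. Any $i$ with $r_i>p_i$ precedes all those indices in the filling order, so $s_i\ge\bar s/\beta$. Therefore $G_\psi(r)-G_\psi(p)\ge\bar sX_+/\beta-\bar sX_-\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}(a)]
Take $m-1$ compressions from Lemma~\ref{lem:grid}(i), which gives lower error $1/m$. It remains to choose one more completion. By \eqref{eq:chain}, $\Ju=\sup_pJ(\nu_p)$.

With $q\equiv1/2$, Lemma~\ref{lem:compare} applies to every $p$ with $\lambda=1/2$. It gives $J(\nu_q)-\Jl\ge W_J\,\mu_L/(\mu_L+\mu_U)$.

Alternatively, set $r_i=1$ on the intervals with $\Delta_i\le U_i/2$. These have $\Delta_i\le L_i$, so their excess is at most $\mu_L$. Fill the remaining class with budget $2\mu_L$, and let $q=r/2$. Then $\mu_L+e(q)\le5\mu_L/2$. Given $p$, put $\theta=\min\{1,\mu_L/e(p)\}$, with $\theta=1$ if $e(p)=0$. On the first class, $r\ge\theta p$. On the second, Lemma~\ref{lem:fill} applies to $\theta p$ with $\beta=2$. Hence $G_\psi(q)\ge(\theta/2)G_\psi(p)$. Since $\theta(\mu_L+e(p))\ge\mu_L$, Lemma~\ref{lem:compare} gives $J(\nu_q)-\Jl\ge(J(\nu_p)-\Jl)/5$.

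Use whichever of the two completions has the larger guarantee. This choice depends only on the data.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}(b)]
\emph{Step 1. The release.} Let $K=\lceil\log(1/\delta)/\log(3/2)\rceil$. For $k=1,\ldots,K$, class $k$ consists of the intervals with
\[
(2/3)^k<\Delta_i/U_i\le(2/3)^{k-1}.
\]
The other nondegenerate intervals form class $0$. They satisfy $\Delta_i\le\delta U_i$, and hence $\Delta_i\le2\delta L_i$.

Choose a number $b\le2\mu_L$ of the form $2^j\delta\mu_L$ with $j\in\{0,1,\ldots\}$. Choose also nonnegative integers $n_1,\ldots,n_K$ with sum at most $13K$. Let $r$ equal one on class $0$, and let it fill class $k$ with budget $n_kb/K$. We release $\nu_{r/2}$ for every such choice. The number of choices is at most
\[
(K+2)\binom{14K}{K}\le(K+2)(14\mathrm e)^K=O(\delta^{-10}),
\]
because $\log(14\mathrm e)/\log(3/2)<9$. We add $\lceil4/\delta\rceil$ compressions from Lemma~\ref{lem:grid}(i), which makes the lower error at most $\delta/4$.

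\smallskip\noindent\emph{Step 2. The member that matches a given $p$.} Put $\theta=\min\{1,8\mu_L/e(p)\}$, with $\theta=1$ if $e(p)=0$. Let $\tau=\theta e(p)\le8\mu_L$, and let $\tau_k$ be the excess of $\theta p$ in class $k$. Take the least $b=2^j\delta\mu_L$, $j\ge0$, with $\tau\le8b$. Then $b\le\max\{\delta\mu_L,\tau/4\}\le2\mu_L$. Set $n_k=\lceil3K\tau_k/(2b)\rceil$. The sum of the $n_k$ is at most $12K+K$, so the corresponding $q=r/2$ is in the release.

The budget of class $k$ is at least $3\tau_k/2$. Lemma~\ref{lem:fill} with $\beta=3/2$, together with $r=1$ on class $0$, gives
\[
G_\psi(q)\ge(\theta/2)\,G_\psi(p)\qquad\text{for all nondecreasing convex }\psi .
\]

\smallskip\noindent\emph{Step 3. The means.} The budgets sum to at most $3\tau/2+b\le7\tau/4+\delta\mu_L$. Class $0$ contributes at most $2\delta\mu_L$ to $e(r)$. Hence
\[
\mu_L+e(q)\le(1+3\delta/2)(\mu_L+7\tau/8).
\]
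We also have $\theta(\mu_L+e(p))=\theta\mu_L+\tau\ge\mu_L+7\tau/8$. This is clear if $\theta=1$, and otherwise it follows from $\tau=8\mu_L$. Lemma~\ref{lem:compare} with $\lambda=\theta/2$ now yields
\[
J(\nu_q)-\Jl\ge\frac{J(\nu_p)-\Jl}{2+3\delta}\ge\Bigl(\frac12-\frac{3\delta}4\Bigr)\bigl(J(\nu_p)-\Jl\bigr).
\]
Taking the supremum over $p$ shows that the upper error is at most $1/2+3\delta/4$.
\end{proof}

\subsection{Lower bounds}

The next lemma builds data in which each of $d$ nested intervals is monitored by its own pair of top and bottom shares.

\begin{lemma}\label{lem:hard}
Let $d\ge1$ and $\gamma\in(0,1)$. There exist a data set of depth $d$ with $\NN=\{1,\ldots,d\}$, a map $\nu\mapsto y(\nu)\in[0,1]^d$ on its completions, and nonnegative rank-dependent indices $A_{j,x}$, for $j\le d$ and $x\in[0,1]$, with the following properties. All the $A_{j,x}$ vanish at a common completion. For all completions $\nu$ and all $p\in[0,1]^d$,
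\begin{equation}\label{eq:hard}
A_{j,x}(\nu)\le1-|x-y_j(\nu)|+\gamma,\qquad A_{j,p_j}(\nu_p)\ge1-\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=\gamma/11$. Take $I_j=[1-r_j,1+r_j]$ with $r_j=\eta^{d+1-j}$ and $\pi_j=\eta^{2j}$. The remaining weight is observed exactly at $1$. Since $\pi_jr_j=\eta^{d+1+j}$, we have, for each $j$ and each completion,
\begin{equation}\label{eq:scales}
\sum_{k>j}\pi_kr_k\le2\eta\,\pi_jr_j,\qquad |\mu(\nu)-1|\le2\eta^{d+2}\le\eta r_j .
\end{equation}
Define $y_j(\nu)=r_j^{-1}\int(y-1)_+\,d\nu_j$. Since $|y-1|\le r_j$ on $I_j$, we have $r_j^{-1}\int(1-y)_+\,d\nu_j\le1-y_j(\nu)$. Let $A_{j,x}=D_{j,x}/\mu$, where
\[
D_{j,x}(\nu)=\frac1{\pi_jr_j}\left[\int_{1-x\pi_j}^1\bigl(Q_\nu-\mu(\nu)\bigr)+\int_0^{(1-x)\pi_j}\bigl(\mu(\nu)-Q_\nu\bigr)\right].
\]
This index is rank-dependent and nonnegative. It vanishes at the completion in which every outcome equals $1$. By \eqref{eq:scales}, replacing $\mu(\nu)$ by $1$ in the two integrals changes $D_{j,x}$ by at most $\eta$.

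By \eqref{eq:tail}, $\int_{1-x\pi_j}^1(Q_\nu-1)$ is the largest value of $E[(Y-1)\mathbf 1_H]$ over events $H$ of probability $x\pi_j$. We bound this expectation according to the interval reported.
\begin{itemize}
\item Exact records and intervals $k<j$ have $|Y-1|\le\eta r_j$, so they contribute at most $\eta\pi_jr_j$.
\item Intervals $k>j$ contribute at most $2\eta\pi_jr_j$, by \eqref{eq:scales}.
\item Interval $j$ contributes at most $\pi_jr_j\min\{x,y_j\}$.
\end{itemize}
The lower tail is bounded in the same way, with $\min\{1-x,1-y_j\}$. The two minima sum to $1-|x-y_j|$. Hence $D_{j,x}(\nu)\le1-|x-y_j|+7\eta$.

For $\nu=\nu_p$ and $x=p_j$, use as the two events the parts of interval $j$ placed at its upper and lower endpoints. This gives $D_{j,p_j}(\nu_p)\ge1-\eta$. Dividing both bounds by $\mu(\nu)\in[1-\eta,1+\eta]$ proves \eqref{eq:hard}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}(b)]
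Apply Lemma~\ref{lem:hard} with $\gamma=\delta/20$. For $x\in[0,1]^d$, let $J_x=d^{-1}\sum_jA_{j,x_j}$. This index is rank-dependent, its lower bound is $0$, and its width $W_x$ is at least $1-\gamma$. For $\rho\in[0,1]$, \eqref{eq:hard} shows that
\[
J_x(\nu)\ge\rho W_x\quad\Longrightarrow\quad\|x-y(\nu)\|_1\le(1-\rho+\delta/10)\,d .
\]

First take $\rho=1-\delta$, and draw $x$ uniformly from $[0,1]^d$, independently of $\nu$. Given $\nu$, the event on the right has probability at most the volume of an $\ell_1$ ball of radius $1.1\delta d$. That volume is $(2.2\delta d)^d/d!\le(2.2\,\mathrm e\,\delta)^d\le(6\delta)^d$.

The second inequality is trivial if $\delta>1/2$. Otherwise take $\rho=1/2+\delta$, and draw $x$ uniformly from $\{0,1\}^d$. Given $\nu$, the variables $|x_j-y_j(\nu)|$ are independent, lie in $[0,1]$, and have mean $1/2$. Hoeffding's inequality bounds the probability of the event by $\exp(-2(0.9\delta)^2d)\le\exp(-\delta^2d)$.

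In each case the bound holds on average over $x$, and therefore for some $x$.
\end{proof}

\begin{proof}[Proofs of Theorems~\ref{thm:half}(c) and~\ref{thm:depth}(b)]
If $\RR$ spans $\rho$ for an index $J$, then some member has $J\ge\Jl+\rho W_J$. A uniform draw from $\RR$ meets this inequality with probability at least $1/|\RR|$. Apply Proposition~\ref{prop:random}(b) with $\rho=1/2+\delta$ and with $\rho=1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}(c)]
Let $\mathcal A$ be the given nested sequence. Let $[a,b]$ be its outermost member, with $a>0$ and weight $\pi$. Consider the $d$-dimensional face built from $\mathcal A$ in the proof of Theorem~\ref{thm:structure}(c). For $x\in[1/4,3/4]^d$, let $\nu^x$ be the staircase on this face with free coordinates $x$, and let $Q_x$ be its quantile function. The hypothesis of Lemma~\ref{lem:tie}(ii) holds for each $\nu^x$. Below, $c_1,c_2,c_3$ are positive constants that depend only on the data.

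\smallskip\noindent\emph{Step 1. A rank-dependent index maximized at $\nu^x$.} Take $\varphi$ from Lemma~\ref{lem:tie}(i), with right derivative $\psi$. For $\alpha,\beta\ge0$, the function $\varphi(y)+\alpha(a-y)_++\beta(y-b)_+$ still has the properties in Lemma~\ref{lem:tie}(i). One of its subgradients is
\[
\psi_{\alpha,\beta}(y)=\psi(y)-\alpha\mathbf 1\{y\le a\}+\beta\mathbf 1\{y\ge b\}.
\]
The distribution $\nu^x$ has mass at least $\pi/4$ at each of $a$ and $b$. So in $\int y\,\psi_{\alpha,\beta}(y)\,d\nu^x$, the coefficients of $-\alpha$ and of $\beta$ are both at least $\pi a/4$. We can therefore make this integral zero, with $\alpha$ and $\beta$ bounded uniformly in $x$.

Put $w_x=\psi_{\alpha,\beta}(Q_x)$. This weight is nondecreasing, $\|w_x\|_\infty\le c_1$, and $\int_0^1w_xQ_x=0$. The index $J_x(\nu)=\int_0^1w_xQ_\nu/\mu(\nu)$ is rank-dependent up to the additive constant $\int_0^1w_x$, which does not affect spans. Lemma~\ref{lem:tie}(ii) gives
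\[
-c_1\le J_x(\nu)\le-\|Q_\nu-Q_x\|_2^2/\mu_U,\qquad J_x(\nu^x)=0 .
\]
If $\RR$ spans $1-\delta$, then for each $x$ some $\nu\in\RR$ has $\|Q_\nu-Q_x\|_2^2\le c_1\mu_U\delta$.

\smallskip\noindent\emph{Step 2. Counting.} Let $\ell>0$ be the least distance between distinct endpoints in the data, including exact values. Number the members of $\mathcal A$ as $1,\ldots,d$. The $L^1$ distance between quantile functions equals that between distribution functions, so
\[
\|Q_x-Q_{x'}\|_2^2\ge\ell\,\|Q_x-Q_{x'}\|_1
=\ell\int\Bigl|\sum_{j=1}^d\pi_j(x_j-x_j')\mathbf 1_{[L_j,U_j)}(y)\Bigr|\,dy
\ge c_2\|x-x'\|_\infty .
\]
The last step uses the linear independence of the indicators. By the triangle inequality in $L^2$, the points $x$ served by one member of $\RR$ have $\ell_\infty$ diameter at most $c_3\delta$. These sets cover $[1/4,3/4]^d$, so $|\RR|(c_3\delta)^d\ge2^{-d}$.
\end{proof}

\subsection{Combining rules}

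\begin{proof}[Proof of Theorem~\ref{thm:combine}]
(a) We have $\rho W_J\le b-a\le W_J$. Hence $\Jl\ge a-\delta_-W_J\ge a-\delta_-(b-a)/\rho$, and similarly at the upper end. The length of \eqref{eq:rule} is $(b-a)/\rho\le W_J/\rho$.

(b) Use the data of Lemma~\ref{lem:hard}. For $\xi\in[0,1]^d$, define the rank-dependent index
\[
H_\xi=\frac1d\sum_{j=1}^d\bigl[\xi_jA_{j,1}+(1-\xi_j)A_{j,0}\bigr].
\]
Its lower bound is $0$. For $\xi^0=(1/2,\ldots,1/2)$, \eqref{eq:hard} shows that its width is positive and at most $1/2+\gamma$.

Run the procedure on $H_{\xi^0}$, and let $F_1,\ldots,F_m$ be the distributions it evaluates. The conditions $H_\xi(F_l)=H_{\xi^0}(F_l)$ are $m$ affine equations in $\xi$. They define a nonempty polytope in $[0,1]^d$. A vertex $\xi^1$ of this polytope has at least $d-m$ coordinates in $\{0,1\}$. By \eqref{eq:hard} and nonnegativity,
\[
H_{\xi^1}(\nu_{\xi^1})\ge(1-m/d)(1-\gamma).
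\]
On $H_{\xi^1}$ the procedure receives the same answers as on $H_{\xi^0}$, so it returns the same interval. That interval must contain $[0,(1-m/d)(1-\gamma)]$. Its length is therefore at least $(1-m/d)(1-\gamma)/(1/2+\gamma)$ times the width for $H_{\xi^0}$. For small enough $\gamma$, this ratio exceeds $2-2m/d-\varepsilon$.
\end{proof}

\end{document}
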